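\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tp}{^{\rm T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ro}{R_{\rm o}}
\newcommand{\Rw}{R_{\rm w}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The best possible accuracy of weighted Singular Spectrum Analysis for an exponential signal and harmonic noise}
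\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ivanova and Nekrutkin studied how Singular Spectrum Analysis (SSA) extracts an exponential signal from harmonic noise. For the signal $a^n$ the last reconstruction errors do not converge. For the discretized signal $a^{nT/N}$ and small noise, all errors are $O(1/N)$.

We find how far these results can be improved by choosing the inner products and the averaging weights of SSA. The choice may depend on the signal but not on the noise, which has bounded amplitude and an unknown frequency in $[\xi_0,\pi]$. For the signal $e^{\theta n}$ with bounded $\theta\geq0$ and a large $L\times K$ trajectory matrix with $L\leq K$, the least worst-case ratio of the maximal error to the noise amplitude is, up to constant factors,
\begin{gather*}
e^{-K\gamma}+e^{-L(\gamma+\theta)}+e^{-2L\gamma},\qquad
\gamma=\arccosh\frac{\cosh(\theta/2)}{\cos(\xi_0/2)}-\frac{\theta}{2}\,.
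\end{gather*}
Thus the errors can be made exponentially small for both signals. For $a^n$ the best window is shorter than $N/2$, and it is asymptotically $N/3$ if $a$ is large. The two signals still differ in stability. To first order in the noise, convergence for $a^n$ on a set of frequencies of positive measure forces unbounded amplification of white noise, while for the discretized signal it does not.
\end{abstract}

\section{Introduction}

We first recall the setting of Ivanova and Nekrutkin \cite{IN}, in a form that leaves room for weights. Let $2\leq L\leq K$ and $N=L+K-1$. (The case $L>K$ is covered by transposition.) The observed series is
\begin{gather}
\label{eq:series}
f_n=x_n+\delta e_n,\qquad x_n=e^{\theta n},\quad e_n=\cos(\xi n+\varphi),\qquad n=0,\ldots,N-1,
\end{gather}
with $\theta\geq 0$. Let $\bH$ and $\bE$ be the $L\times K$ Hankel matrices with entries $x_{k+\ell}$ and $e_{k+\ell}$, and put $\bH(\delta)=\bH+\delta\bE$. Then $\bH=W_LW_K\tp$, where $W_M=(1,e^\theta,\ldots,e^{\theta(M-1)})\tp$.

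By \emph{weights} we mean a triple $(\bA,\bB,\cS)$. Here $\bA$ and $\bB$ are symmetric positive definite matrices of orders $L$ and $K$. The \emph{averaging} $\cS$ turns a matrix into a series: its $j$th term is a fixed real linear combination of the entries of the $j$th anti-diagonal, with coefficients summing to $1$. The averaging is \emph{ordinary} if these combinations are arithmetic means. Write $[\bM]_1$ for a leading term of the singular value decomposition of $\bM$. The reconstruction errors of weighted SSA are
\begin{gather}
\label{eq:def}
r_j=r_j(\delta)=\big(\cS\bX(\delta)\big)_j-x_j,\qquad
\bX(\delta)=\bA^{-1/2}\big[\bA^{1/2}\bH(\delta)\bB^{1/2}\big]_1\bB^{-1/2}.
\end{gather}
Identity matrices and the ordinary averaging give Basic SSA \cite{GNZh}.

Using the perturbation theory of \cite{N10}, the paper \cite{IN} treats Basic SSA with fixed $\delta$ and $L\sim\alpha N$ in two schemes, both with a fixed $a>1$.
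\begin{enumerate}
\item The \emph{growing signal}: $\theta=\ln a$. For fixed $m$ and $\delta\neq0$, the error $r_{N-1-m}$ has no limit as $N\to\infty$.
\item The \emph{discretization}: $\theta=T\ln a/N$ with fixed $T>0$. If $\delta$ is small, then $\max_j|r_j|=O(1/N)$.
\end{enumerate}
Zenkova and Nekrutkin \cite{ZN} later carried out a similar analysis for a linear signal.

Weights in SSA are well established. General inner products appear in Oblique SSA \cite{GS} and in \cite{GZh}. Weighted averaging is used in \cite{ZG}, where the separability of a sine wave from a constant is also examined for one family of weights. Gu et al.\ \cite{Gu} introduce tapers in order to reduce spectral leakage. We know of no earlier lower bound that holds for all weights, and of no proof that weights chosen without knowledge of the noise remove the divergence found in \cite{IN}.

If the noise frequency is known, inner products can be chosen that separate the signal from the noise exactly, cf.\ \cite{GS}. We therefore fix $\xi_0\in(0,\pi)$ and $\delta_0>0$, and ask one triple of weights to serve all
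\begin{gather}
\label{eq:class}
\xi\in[\xi_0,\pi],\qquad \varphi\in[0,2\pi),\qquad 0<|\delta|\leq\delta_0 .
\end{gather}
Its relative and absolute worst-case errors are
\begin{gather*}
\rho=\sup\ \max_j|r_j|/|\delta|\qquad\text{and}\qquad \rho_{\rm abs}=\sup\ \max_j|r_j|,
\end{gather*}
with suprema over \eqref{eq:class}. The weights may depend on $L,K,\theta,\xi_0$ and $\delta_0$. Put
\begin{gather}
\label{eq:gamma}
\kappa=1/\cos(\xi_0/2),\qquad \gamma=\arccosh\big(\kappa\cosh(\theta/2)\big)-\theta/2,
\end{gather}
so that $0<\ln\kappa\leq\gamma\leq\arccosh\kappa$, and let
\begin{gather}
\label{eq:rates}
\Ro=e^{-K\gamma}+e^{-L(\gamma+\theta)}+e^{-L\gamma}/L,\qquad
\Rw=e^{-K\gamma}+e^{-L(\gamma+\theta)}+e^{-2L\gamma}.
\end{gather}

Our main result is Theorem \ref{th:main}. For bounded $\theta$ and large $L$, the infimum of $\rho$ has the exact order $\Ro$ if the averaging is ordinary, and the exact order $\Rw$ over all weights. The same orders hold for $\rho_{\rm abs}$ if the averaging is required to be ordinary on the first six anti-diagonals.

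Section \ref{s:lin} expresses the linear term of the errors through two polynomials. Section \ref{s:low} contains the lower bounds, and Section \ref{s:up} constructs weights that attain them. The classical Dolph--Chebyshev window \cite{Dolph} gives the bound $O(e^{-L\gamma})$. To go below it, we make the leakage through the rows cancel the leakage through the columns.

In Section \ref{s:two} we return to the two schemes. Their best windows turn out to be different (Corollary \ref{cor:schemes}). A single sequence of weights gives convergence in both schemes for every $a>1$, every frequency in $(0,\pi]$ and every $\delta$ (Corollary \ref{cor:univ}). Finally, Proposition \ref{pr:white} shows that, for the linear term, the contrast found in \cite{IN} comes back once the response to white noise has to stay bounded.

In Sections \ref{s:lin}--\ref{s:up} we assume that $0\leq\theta\leq\theta_0$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, depend there only on $\xi_0$, $\delta_0$ and $\theta_0$. In particular, they never depend on the weights.

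\section{The linear term of the reconstruction errors}
\label{s:lin}

Let $\|\cdot\|$ be the spectral norm, $\|\cdot\|_{\max}$ the largest modulus of an entry, and $\|\mathbf{Y}\|_*=\|\bA^{1/2}\mathbf{Y}\bB^{1/2}\|$. By \eqref{eq:def}, $\bX(\delta)=\sigma UV\tp$ with $\sigma=\|\bH(\delta)\|_*$ and
\begin{gather}
\label{eq:svd}
\bH(\delta)\bB V=\sigma U,\qquad \bH(\delta)\tp\bA U=\sigma V,\qquad U\tp\bA U=V\tp\bB V=1.
\end{gather}
Put
\begin{gather*}
b=e^{-\theta},\qquad \Gamma=\{e^{it}:\ \xi_0\leq t\leq 2\pi-\xi_0\},\qquad \|f\|_\Gamma=\max_\Gamma|f|.
\end{gather*}
Note that $|w-b|\geq c$ for $w\in\Gamma$.

\subsection{Reduction to polynomials}

Indices in square brackets are counted \emph{from the end}, starting with zero. Thus the position $[k,\ell]$ lies on the anti-diagonal $j=N-1-k-\ell$, and
\begin{gather*}
W_L[k]=b^{k-L+1},\qquad \bE[k,\ell]=\re(\zeta w^{k+\ell}),\qquad\text{where}\quad w=e^{-i\xi},\ \ \zeta=e^{i((N-1)\xi+\varphi)}.
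\end{gather*}
To vectors $P\in\mathbb{R}^L$ and $Q\in\mathbb{R}^K$ with $P\tp W_L=Q\tp W_K=1$ we attach the polynomials
\begin{gather*}
p(w)=b^{1-L}\sum_{k<L}P[k]\,w^k,\qquad q(w)=b^{1-K}\sum_{\ell<K}Q[\ell]\,w^\ell .
\end{gather*}
These run through all real polynomials with $\deg p<L$, $\deg q<K$ and $p(b)=q(b)=1$. By definition,
\begin{gather}
\label{eq:EQ}
\begin{gathered}
(\bE Q)[k]=b^{K-1}\re\big(\zeta w^kq(w)\big),\qquad (\bE\tp P)[\ell]=b^{L-1}\re\big(\zeta w^\ell p(w)\big),\\
P\tp\bE Q=b^{N-1}\re\big(\zeta p(w)q(w)\big).
\end{gathered}
\end{gather}
Hence the matrix
\begin{gather}
\label{eq:J}
\mathbf{J}=W_LP\tp\bE+\bE QW_K\tp-(P\tp\bE Q)\,\bH
\end{gather}
has the entries $\mathbf{J}[k,\ell]=\re\big(\zeta g_{k\ell}(w)\big)$, where
\begin{gather}
\label{eq:g}
g_{k\ell}=b^kw^\ell p+w^kb^\ell q-b^{k+\ell}pq.
\end{gather}
Let $s_{k\ell}$ be the coefficient of the position $[k,\ell]$ in $\cS$, and put $G_m=\sum_{k+\ell=m}s_{k\ell}\,g_{k\ell}$.

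\begin{lemma}
\label{l:lin}
For any weights, take $P=\bA W_L/(W_L\tp\bA W_L)$ and $Q=\bB W_K/(W_K\tp\bB W_K)$. Then
\begin{gather*}
r_{N-1-m}'(0)=\re\big(\zeta G_m(w)\big),\qquad 0\leq m<N,
\end{gather*}
and consequently $\rho\geq\max_m\|G_m\|_\Gamma$.
\end{lemma}

\begin{proof}
Let $\bM_0$ have rank one, and let $\Pi_1,\Pi_2$ be the orthogonal projectors onto its column and row spaces. The derivative of $[\bM_0+\delta\bM_1]_1$ at $\delta=0$ is $\Pi_1\bM_1+\bM_1\Pi_2-\Pi_1\bM_1\Pi_2$. This is the standard first-order formula, used also in \cite[sect.~2.1]{IN}. For $\bM_0=\bA^{1/2}\bH\bB^{1/2}$ and $\bM_1=\bA^{1/2}\bE\bB^{1/2}$ it gives $\bX'(0)=\mathbf{J}$. The last assertion holds because $r_j(0)=0$, the phase $\varphi$ is arbitrary, and $G_m$ has real coefficients.
\end{proof}

\subsection{Polynomials on the arc $\Gamma$}

Let $\mathcal{T}_n$ be the Chebyshev polynomial of the first kind. Following \cite{Dolph}, put
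\begin{gather*}
D_n(w)=w^{n/2}\,\mathcal{T}_n\big(\kappa(w^{1/2}+w^{-1/2})/2\big),\qquad t_n(w)=D_n(w)/D_n(b).
\end{gather*}
Since $\mathcal{T}_n$ has the parity of $n$, the function $D_n$ is a polynomial of degree $n$, and $w^nD_n(1/w)=D_n(w)$.

We use Nazarov's form of the Tur\'an lemma \cite[ch.~1]{Naz}. If $h(w)=\sum h_iw^{m_i}$ has at most three terms, with distinct integer exponents, and $\Omega$ is a subset of the unit circle of normalized measure $|\Omega|>0$, then
\begin{gather}
\label{eq:naz}
\sum|h_i|\leq C\,|\Omega|^{-2}\sup_\Omega|h|
\end{gather}
with an absolute constant $C$. The first part of the next lemma is classical, and so is the case $h=1$ of the second (the Bernstein--Walsh inequality).

\begin{lemma}
\label{l:poly}
1) All coefficients of $D_n$ are positive, and $\|t_n\|_\Gamma\leq2e^{-n\gamma}$.

2) Let $f$ be a polynomial with $\deg f\leq n$ and $f(b)=1$. Let $h(w)=1+h_1w^{-m_1}+h_2w^{-m_2}$ with any $h_1,h_2$ and any positive integers $m_1,m_2$. Then $\|fh\|_\Gamma\geq c\,e^{-n\gamma}$.
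\end{lemma}

\begin{proof}
1) The generating function of the Chebyshev polynomials gives
\begin{gather*}
\sum_{n\geq1}\frac{2z^n}{n}D_n(w)=-\ln\big(1-\kappa z(1+w)+z^2w\big)\\
=-\ln(1-\kappa z)-\ln(1-\kappa zw)-\ln\Big(1-\frac{(\kappa^2-1)z^2w}{(1-\kappa z)(1-\kappa zw)}\Big).
\end{gather*}
On the right, each monomial $z^nw^k$ with $0\leq k\leq n$ has a positive coefficient. Further, $|D_n|\leq1$ on $\Gamma$, while $D_n(b)=e^{-n\theta/2}\cosh\big(n(\gamma+\theta/2)\big)\geq e^{n\gamma}/2$.

2) Let $g_0$ be the Green function of the complement of $[-1,1]$ with pole at infinity. The function
\begin{gather*}
g(w)=\tfrac12\ln|w|+g_0\big(\kappa(w^{1/2}+w^{-1/2})/2\big)
\end{gather*}
is harmonic in $\mathbb{C}\setminus\Gamma$, vanishes on $\Gamma$, equals $\ln|w|+O(1)$ at infinity, and satisfies $g(b)=\gamma$. Let $\nu$ be the harmonic measure of $\overline{\mathbb{C}}\setminus\Gamma$ at $b$. Since $\ln|f|-ng$ is subharmonic and bounded above in this domain,
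\begin{gather}
\label{eq:bw}
\int\ln|f|\,d\nu\geq-n\gamma .
\end{gather}

By Harnack's inequality, uniformly in $b\in[0,1]$, the measure $\nu$ is at most $C$ times the equilibrium measure of $\Gamma$. The latter has the density
\begin{gather*}
\frac{\sin(t/2)}{2\pi\sqrt{\cos^2(\xi_0/2)-\cos^2(t/2)}}\,,\qquad \xi_0<t<2\pi-\xi_0 .
\end{gather*}
Hence $\nu(\Omega)\leq C|\Omega|^{1/2}$ for every measurable $\Omega$. By \eqref{eq:naz}, the set $\{|h|\leq e^{-u}\}$ has normalized measure at most $Ce^{-u/2}$. Therefore
\begin{gather*}
-\int\ln|h|\,d\nu\leq\int_0^\infty\nu\{|h|\leq e^{-u}\}\,du\leq C\int_0^\infty e^{-u/4}\,du .
\end{gather*}
Together with \eqref{eq:bw}, this gives $\ln\|fh\|_\Gamma\geq\int\ln|fh|\,d\nu\geq-n\gamma-C$.
\end{proof}

\section{Lower bounds for the reconstruction errors}
\label{s:low}

\subsection{The linear term}

The bound $\Rw$ comes from only three errors: the last two and the first one.

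\begin{proposition}
\label{pr:low}
For any weights, $\max_m\|G_m\|_\Gamma\geq c\Rw$. If the averaging is ordinary, then $\max_m\|G_m\|_\Gamma\geq c\Ro$.
\end{proposition}

\begin{proof}
Put $\eps=\max_m\|G_m\|_\Gamma$. Since $\Ro,\Rw\leq3e^{-L\gamma}\leq3$, we may assume that $\eps$ is less than a small constant. With $s=s_{10}$, formula \eqref{eq:g} gives
\begin{gather*}
G_0=p+q-pq,\qquad G_1-bG_0=(w-b)\big((1-s)p+sq\big).
\end{gather*}
Thus, uniformly on $\Gamma$,
\begin{gather}
\label{eq:two}
p+q-pq=O(\eps),\qquad (1-s)p+sq=O(\eps).
\end{gather}
The second polynomial has degree less than $K$ and equals $1$ at $b$. By Lemma \ref{l:poly},
\begin{gather}
\label{eq:K}
\eps\geq c\,e^{-K\gamma}.
\end{gather}
This proves both assertions if $K=L$. From now on $K>L$.

\emph{Case 1: $|1-2s|\geq1/2$.} For $u=1-p$ and $v=1-q$, the relations \eqref{eq:two} become $uv=1+O(\eps)$ and $(1-s)u+sv=1+O(\eps)$. Since $|4s(1-s)|\leq3(1-2s)^2$,
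\begin{gather*}
\big((1-s)u-sv\big)^2=\big((1-s)u+sv\big)^2-4s(1-s)uv=(1-2s)^2\big(1+O(\eps)\big).
\end{gather*}
The arc $\Gamma$ is connected, so $(1-s)u-sv=\pm(1-2s)(1+O(\eps))$ with one sign on all of $\Gamma$. Depending on this sign, the pair $\big((1-s)u,\,sv\big)$ is within $O(\eps|1-2s|)$ of $(1-s,s)$ or of $(s,1-s)$.

One of the numbers $|s|$ and $|1-s|$ is at least $|1-2s|/2$. Hence one of $u$ and $v$ equals a nonzero constant times $1+O(\eps)$. As $uv=1+O(\eps)$, in either event $u=u_*(1+O(\eps))$ on $\Gamma$ with a constant $u_*\neq0$. The polynomial $1-u/u_*$ is then $O(\eps)$ on $\Gamma$, has degree less than $L$, and equals $1$ at $b$. So $\eps\geq ce^{-L\gamma}\geq c\Rw/3$.

\emph{Case 2: $|1-2s|<1/2$.} Now $\lambda=(1-s)/s$ lies in $(1/3,3)$, and \eqref{eq:two} yields
\begin{gather*}
q=-\lambda p+O(\eps),\qquad \lambda p^2+(1-\lambda)p=O\big(\eps(1+|p|)\big).
\end{gather*}
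The last relation shows first that $p=O(1)$ on $\Gamma$, and then that its left-hand side is $O(\eps)$. That polynomial has degree less than $2L$ and equals $1$ at $b$. Therefore
\begin{gather}
\label{eq:2L}
\eps\geq c\,e^{-2L\gamma}.
\end{gather}

Next, put $y=b/w$. The anti-diagonal $j=0$ has a single entry, and so
\begin{gather*}
G_{N-1}=g_{L-1,K-1}=b^{L-1}w^{K-1}\big(p+y^{K-L}q-y^{K-1}pq\big).
\end{gather*}
Substituting $q=-\lambda p+O(\eps)$ and $pq=(1-\lambda)p+O(\eps)$, we obtain
\begin{gather*}
p\,\big(1-\lambda y^{K-L}-(1-\lambda)y^{K-1}\big)=O(\eps e^{L\theta})\quad\text{on }\Gamma .
\end{gather*}
Lemma \ref{l:poly} with $f=p$ gives $\eps\geq ce^{-L(\gamma+\theta)}$. Together with \eqref{eq:K} and \eqref{eq:2L}, this proves that $\eps\geq c\Rw$.

Finally, let the averaging be ordinary. For $m=L-1$ and for $m=L$ we have $G_m=L^{-1}\sum_{k=0}^{L-1}g_{k,m-k}$. Hence
\begin{gather*}
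G_L-bG_{L-1}=\frac{p}{L}\sum_{k=0}^{L-1}b^kw^{L-1-k}(w-b)=\frac{w^L}{L}\,p\,\big(1-(b/w)^L\big).
\end{gather*}
Lemma \ref{l:poly} gives $\eps\geq ce^{-L\gamma}/L$, which is the remaining term of $\Ro$.
\end{proof}

\subsection{The absolute errors}

If $\bA$ and $\bB$ are ill-conditioned, the linear term could conceivably describe $r_j(\delta)$ only for extremely small $\delta$. Proposition \ref{pr:low} would then say little about $\rho_{\rm abs}$. We now exclude this possibility. The second step of the proof is a Bernstein-type inequality for algebraic functions, see \cite{RY} for the general theory.

\begin{proposition}
\label{pr:abs}
Let $L\geq6$, and let $\cS$ be ordinary on the anti-diagonals $j=0,\ldots,5$. Then for all $\bA$, $\bB$, $\xi\in[\xi_0,\pi]$ and $\varphi$,
\begin{gather*}
\sup_{|\delta|\leq\delta_0}\max_j|r_j(\delta)|\geq c\,\min\Big(1,\ \max_j|r_j'(0)|\Big).
\end{gather*}
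\end{proposition}

\begin{proof}
Denote the left-hand side by $\eps$. We may assume that $\eps$ is positive and less than a small constant.

\emph{Step 1: $\delta_0\|\bE\|_*\leq3\|\bH\|_*$.} Call a vector harmonic if it is a linear combination of $(\cos\xi n)_n$ and $(\sin\xi n)_n$. For $\delta=\delta_0$, the equations \eqref{eq:svd} give
\begin{gather*}
\sigma U=u_0W_L+U',\qquad V=v_0W_K+V'
\end{gather*}
with harmonic $U'$ and $V'$. The vectors $W_L$ and $W_K$ are not harmonic. So there are $Y_L$ and $Y_K$, orthogonal to all harmonic vectors, with $Y_L\tp W_L=Y_K\tp W_K=1$. Then $\bH(\delta_0)Y_K=W_L$ and $\bH(\delta_0)\tp Y_L=W_K$. By \eqref{eq:svd},
\begin{gather}
\label{eq:uv}
\|\bH\|_*\geq\big|U\tp\bA W_L\big|\,\big|W_K\tp\bB V\big|=\big|\sigma V\tp Y_K\big|\,\big|\sigma U\tp Y_L\big|=|u_0v_0|\,\|\bH(\delta_0)\|_* .
\end{gather}

For $j\leq5$, the number $(j+1)(r_j+x_j)$ is the $j$th term of the convolution of $\sigma U$ and $V$. Hence
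\begin{gather}
\label{eq:conv}
(j+1)\,r_j=(u_0v_0-1)(j+1)e^{\theta j}+z_j,\qquad 0\leq j\leq5,
\end{gather}
where $z_j$ is a sum of convolutions with at least one harmonic factor. Each of them has a proper rational generating function whose denominator divides $(1-e^\theta t)(1-2t\cos\xi+t^2)^2$. So $z_j$ is annihilated by the fifth-order operator $(Z-e^\theta)(Z^2-2Z\cos\xi+1)^2$, where $Z$ is the shift $j\mapsto j+1$. Applying this operator to \eqref{eq:conv} at $j=0$, we get
\begin{gather*}
(u_0v_0-1)\,e^\theta\,|e^\theta-e^{i\xi}|^4=O(\eps).
\end{gather*}
Thus $|u_0v_0|\geq1/2$. Now \eqref{eq:uv} gives $\|\bH(\delta_0)\|_*\leq2\|\bH\|_*$, and the claim follows.

\emph{Step 2: $|r_j'(0)|\leq C\eps$.} We may assume that $r_j'(0)\neq0$. In suitable orthonormal bases, $\bA^{1/2}\bH(\delta)\bB^{1/2}/\|\bH\|_*$ reduces to a matrix $\bM=\bM_0+\delta\bM_1$ of order at most $3$. Here $\bM_0\bM_0\tp$ is an orthogonal projector of rank one, and $\|\bM_1\|\leq3/\delta_0$ by Step 1.

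For complex $\delta$ with $|\delta|<\delta_0/30$ we have $\|\bM\bM\tp-\bM_0\bM_0\tp\|<1/4$. Hence $\bM\bM\tp$ has one simple eigenvalue $\mu(\delta)$ within $1/4$ of $1$, and its other eigenvalues are within $1/4$ of $0$. The function $\mu(\delta)$ is holomorphic. Put $\chi(\delta,\mu)=\det(\mu\bI-\bM\bM\tp)$. For real $\delta$ in this disc,
\begin{gather*}
[\bM]_1=\frac{{\rm adj}(\mu\bI-\bM\bM\tp)\,\bM}{\partial_\mu\chi(\delta,\mu)}\qquad\text{at }\ \mu=\mu(\delta).
\end{gather*}
So $r_j$ extends holomorphically to the disc in the form $\Phi/\partial_\mu\chi$, where $\Phi(\delta,\mu)$ is a polynomial of total degree at most $5$.

The polynomial $\chi$ has total degree at most $6$, and one of its irreducible factors vanishes on the whole graph of $\mu(\delta)$. Since $r_j$ is not constant, this factor does not divide $\Phi-y\,\partial_\mu\chi$ for any $y\in\mathbb{C}$. By B\'ezout's theorem, $r_j$ takes each value at no more than $30$ points.

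Consider $F(z)=r_j(\delta_0z/30)/\eps$ in the unit disc. Then $|F|\leq1$ on $(-1,1)$, and $F$ takes the values $2$ and $3$ at no more than $60$ points in all. Cut $1/2<|z|<1$ into $61$ open rings of equal width. In one of them $F$ omits both values. The middle circle of this ring meets $(-1,1)$. Starting there, apply Schottky's theorem along a chain of discs that lie in the ring and are centred on the circle. The number of discs needed is bounded by an absolute constant, so $|F|\leq C$ on the whole circle. Cauchy's estimate gives $|F'(0)|\leq2C$, as required.
\end{proof}

\section{Weights that attain the lower bounds}
\label{s:up}

\subsection{Diagonal weights}

We begin with explicit tapers. Their lower bounds in Section \ref{s:low} match the next estimate when $L\theta$ or $K-L$ is bounded.

\begin{proposition}
\label{pr:diag}
Let $P$ and $Q$ correspond to $p=t_{L-1}$ and $q=t_{K-1}$. Let $\bA$ and $\bB$ be the diagonal matrices with $\bA W_L=P$ and $\bB W_K=Q$, and let $\cS$ be ordinary. If $\delta_0\leq1/4$, then $\rho=O(e^{-L\gamma})$.
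\end{proposition}

\begin{proof}
Both matrices are positive definite by Lemma \ref{l:poly}. The symmetry of $D_n$ gives $\tr\bA=b^{2(L-1)}p(1/b)=b^{L-1}$, and likewise $\tr\bB=b^{K-1}$. Hence $\|\bE\|_*\leq(\tr\bA\,\tr\bB)^{1/2}\leq1$. Since $\|\bH\|_*=1$, we have $\sigma\geq3/4$. By \eqref{eq:svd},
\begin{gather*}
\sigma U=u_0W_L+U',\qquad \sigma V=v_0W_K+V',
\end{gather*}
where $u_0=Q\tp V$ and $v_0=P\tp U$ lie in $[-1,1]$, $U'=\delta\bE\bB V$ and $V'=\delta\bE\tp\bA U$. Therefore
\begin{gather}
\label{eq:fix}
\sigma U'=\delta\big(v_0\bE Q+\bE\bB V'\big),\qquad \sigma V'=\delta\big(u_0\bE\tp P+\bE\tp\bA U'\big).
\end{gather}

Put $\tau=2e^{-(L-1)\gamma}$ and $\omega=\max\big(b^{1-K}\|U'\|_{\max},\ b^{1-L}\|V'\|_{\max}\big)$. From \eqref{eq:EQ}, \eqref{eq:fix} and the values of the traces we get $\sigma\omega\leq|\delta|(\tau+\omega)$. Thus $\omega\leq2|\delta|\tau\leq1$. Furthermore,
\begin{gather*}
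\sigma-u_0v_0=U\tp\bA U'=\big(u_0P\tp U'+{U'}\tp\bA U'\big)/\sigma .
\end{gather*}
Here ${U'}\tp\bA U'\leq b^{N-1}\omega^2$, and \eqref{eq:fix} gives $\sigma|P\tp U'|\leq|\delta|\,b^{N-1}\tau(\tau+\omega)$. So $\sigma-u_0v_0=O(|\delta|\tau b^{N-1})$. It follows that all entries of each term on the right of
\begin{gather*}
\sigma\big(\bX(\delta)-\bH\big)=(u_0v_0-\sigma)\bH+u_0W_L{V'}\tp+v_0U'W_K\tp+U'{V'}\tp
\end{gather*}
are $O(|\delta|\tau)$. Averaging preserves this bound.
\end{proof}

\subsection{General weights}

The next lemma realizes any sufficiently small pair $p,q$, whatever the signs of the coefficients. It uses matrices that are close to rank one.

\begin{lemma}
\label{l:real}
Let $P$ and $Q$ correspond to polynomials $p$ and $q$ with $\delta_0\|p\|_\Gamma\|q\|_\Gamma\leq1/2$. Let $\cS$ have nonnegative coefficients, and form $G_m$ from $p$, $q$ and $\cS$. Then for $\bA=PP\tp+\eta\bI$ and $\bB=QQ\tp+\eta\bI$,
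\begin{gather*}
\limsup_{\eta\downarrow0}\rho\leq2\max_m\|G_m\|_\Gamma+2\delta_0\|p\|_\Gamma\|q\|_\Gamma .
\end{gather*}
\end{lemma}

\begin{proof}
If the largest eigenvalue of $\bH(\delta)\bB\bH(\delta)\tp\bA$ is simple and $\Pi$ is its spectral projector, then $\bX(\delta)=\Pi\bH(\delta)$. For $\eta=0$ this matrix equals $\beta\,\bH(\delta)QP\tp$, where
\begin{gather*}
\beta=P\tp\bH(\delta)Q=1+\delta P\tp\bE Q\geq1/2
\end{gather*}
by \eqref{eq:EQ}. Its only nonzero eigenvalue $\beta^2$ is simple, with the projector $\bH(\delta)QP\tp/\beta$.

Consequently, $\Pi\bH(\delta)$ is real analytic in $(\eta,\delta,\xi,\varphi)$ near the compact set given by $\eta=0$, $|\delta|\leq\delta_0$, $\xi\in[\xi_0,\pi]$ and $\varphi\in[0,2\pi]$. It equals $\bH$ for $\delta=0$. Hence, uniformly over \eqref{eq:class},
\begin{gather*}
\lim_{\eta\downarrow0}\frac{\bX(\delta)-\bH}{\delta}
=\frac{(W_L+\delta\bE Q)(W_K+\delta\bE\tp P)\tp-\beta\bH}{\beta\delta}
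=\frac{\mathbf{J}+\delta\,\bE QP\tp\bE}{\beta}
\end{gather*}
with $\mathbf{J}$ from \eqref{eq:J}. Now apply $\cS$ and use \eqref{eq:EQ}.
\end{proof}

\begin{remark}
\label{r:unif}
The limit does not change if $P$ and $Q$ are replaced by nonzero multiples in the definitions of $\bA$ and $\bB$. The same proof shows that the convergence is uniform in any further parameters, such as $\theta$, that enter analytically and range over a compact set.
\end{remark}

\begin{theorem}
\label{th:main}
There is $L_0=L_0(\xi_0,\delta_0)$ such that the following holds for $L_0\leq L\leq K$ and $0\leq\theta\leq\theta_0$, with $\Ro$ and $\Rw$ defined in \eqref{eq:rates}.
\begin{enumerate}
\item Over all $\bA$ and $\bB$ with the ordinary averaging, $\inf\rho\asymp\inf\rho_{\rm abs}\asymp\Ro$.
\item Over all weights, $\inf\rho\asymp\Rw$.
\item Over all weights whose averaging is ordinary for $j\leq5$, $\inf\rho\asymp\inf\rho_{\rm abs}\asymp\Rw$.
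\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma \ref{l:lin} and Propositions \ref{pr:low} and \ref{pr:abs}. Since $\rho_{\rm abs}\leq\delta_0\rho$, it remains to bound $\rho$ from above. Take
\begin{gather}
\label{eq:choice}
p=t_{L-1},\qquad q=2t_{K-1}-t_{L-1}.
\end{gather}
These polynomials both equal $1$ at $b$, while on $\Gamma$
\begin{gather*}
p=O(e^{-L\gamma}),\qquad q=O(e^{-L\gamma}),\qquad p+q=O(e^{-K\gamma}).
\end{gather*}
Lemma \ref{l:real} applies for large $L$, and its last term is $O(e^{-2L\gamma})$. Note that $e^{-2L\gamma}=O(e^{-L\gamma}/L)$. By \eqref{eq:g},
\begin{gather*}
g_{k\ell}=d_{k\ell}\,p+O\big(e^{-K\gamma}+e^{-2L\gamma}\big),\qquad d_{k\ell}=b^kw^\ell-w^kb^\ell=-d_{\ell k}.
\end{gather*}
So it suffices to show that the averages of $d_{k\ell}$ over $k+\ell=m$ are $O(b^L+1/L)$ for the ordinary averaging, and $O(b^L)$ for a suitable one.

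\emph{The ordinary averaging.} For $m<L$ the anti-diagonal is symmetric in $k$ and $\ell$, so the average is zero. For $m\geq L$ it has $n=\min(L,N-m)$ positions, all with $k,\ell\geq L-n$. The sums of $b^kw^\ell$ and of $w^kb^\ell$ over these positions are geometric progressions with ratio $b/w$, and $|1-b/w|\geq c$. Hence the average is $O(b^{L-n}/n)$. The function $b^{L-n}/n$ is logarithmically convex in $n\in[1,L]$, so it does not exceed $\max(b^{L-1},1/L)$.

\emph{The optimal averaging.} On the anti-diagonals $j\leq5$ keep the arithmetic mean. There $k,\ell\geq L-6$, so $d_{k\ell}=O(b^L)$. On every other anti-diagonal take the mean over the one or two positions with the least $|k-\ell|$. For $m\leq2L-2$ this set of positions is symmetric, and the average is zero. For $m\geq2L-1$ it is the single position $[L-1,\,m-L+1]$, where $|d_{k\ell}|\leq2b^{L-1}$. This proves the upper bounds in assertions 2 and 3.
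\end{proof}

\section{The two asymptotic schemes}
\label{s:two}

In this section $N\to\infty$ and $L\sim\alpha N$ with $0<\alpha\leq1/2$. Constants may also depend on $a$ and $T$.

\subsection{The best rates and the best windows}

Let $\rho_{\rm o}$ be the infimum of $\rho$ under the ordinary averaging, and let $\rho_{\rm w}$ be its infimum over all weights.

\begin{corollary}
\label{cor:schemes}
Fix $\xi_0$ and $\delta_0$.

1) In the discretization scheme, $\rho_{\rm o}\asymp\rho_{\rm w}\asymp\big(\tan\frac{\pi+\xi_0}{4}\big)^{-L}$, so the best value of $\alpha$ is $1/2$. If $\delta_0\leq1/4$, the diagonal weights of Proposition \ref{pr:diag} attain this order.

2) For the growing signal, with $\theta=\ln a$,
\begin{gather*}
-\frac{\ln\rho_{\rm o}}{N}\to\alpha\gamma,\qquad
-\frac{\ln\rho_{\rm w}}{N}\to\min\big\{(1-\alpha)\gamma,\ \alpha(\gamma+\theta),\ 2\alpha\gamma\big\}.
\end{gather*}
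The second limit has its unique maximum at
\begin{gather*}
\alpha^*=\frac{\gamma}{2\gamma+\min(\gamma,\theta)}\in\Big[\frac13,\frac12\Big),
\end{gather*}
and $\alpha^*=1/3$ if and only if $a+1/a\geq1+\kappa$.
\end{corollary}

\begin{proof}
In the discretization scheme, $L\theta=O(1)$ and $\gamma=\arccosh\kappa+O(1/N)$, where $\arccosh\kappa=\ln\tan\frac{\pi+\xi_0}{4}$. So the first assertion follows from Theorem \ref{th:main} and Proposition \ref{pr:diag}.

The limits in the second assertion are read off from \eqref{eq:rates}, and $\alpha^*$ solves the equation $(1-\alpha)\gamma=\alpha\big(\gamma+\min(\gamma,\theta)\big)$. Lastly, $\gamma\leq\theta$ means that $\kappa\cosh(\theta/2)\leq\cosh(3\theta/2)$, which is the same as $\kappa\leq2\cosh\theta-1$.
\end{proof}

\begin{remark}
The weights built from \eqref{eq:choice} depend on $\theta$. For the growing signal they keep their order of accuracy if $\theta$ is replaced by the estimate $\hat\theta=\ln(f_{N-1}/f_{N-2})=\theta+O(a^{-N})$. Indeed, let $\hat p$ and $\hat q$ be given by \eqref{eq:choice} for $\hat\theta$. Then $p=\hat p/\hat p(b)$ and $q=\hat q/\hat q(b)$. Since $D_n$ has positive coefficients, both denominators are $1+O(Na^{-N})$. So $p+q$ acquires only the extra term $O(Na^{-N}e^{-L\gamma})=O(e^{-L(\gamma+\theta)})$. In view of Remark \ref{r:unif}, the proof of the upper bounds is otherwise unchanged.
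\end{remark}

For convergence alone, no parameter of the series needs to be known.

\begin{corollary}
\label{cor:univ}
There are matrices $\bA$ and $\bB$, depending only on $L$ and $K$, such that with the ordinary averaging
\begin{gather*}
\max_j|r_j|=O\big(|\delta|\,e^{-\sqrt L/8}\big)\quad\text{as }N\to\infty
\end{gather*}
in both schemes, for all fixed $a>1$, $T>0$, $\xi\in(0,\pi]$, $\varphi$ and $\delta\in\mathbb{R}$.
\end{corollary}

\begin{proof}
Take $\xi_0=L^{-1/4}$, $\delta_0=\theta_0=L$, $p=t_{L-1}$ and $q=t_{K-1}$. Since $\gamma\geq\ln\kappa\geq\xi_0^2/8$, we have $\|p\|_\Gamma,\|q\|_\Gamma\leq3e^{-\sqrt L/8}$ for every $\theta\geq0$. Lemma \ref{l:real}, whose constants are explicit, applies for large $L$ and gives the bound $O(e^{-\sqrt L/8})$. Up to scalar factors, $P$ and $Q$ are the coefficient vectors of $D_{L-1}$ and $D_{K-1}$, which do not depend on $\theta$. By Remark \ref{r:unif}, one pair $\bA,\bB$ serves all $\theta\leq\theta_0$. Any fixed parameters of the series are covered once $N$ is large.
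\end{proof}

\subsection{The response to white noise}

The derivative $r_{N-1-m}'(0)$ is a linear functional of the noise series, and by Lemma \ref{l:lin} its coefficients are those of $G_m$. For white noise of unit variance, this derivative therefore has the variance
\begin{gather*}
v_m=\frac1{2\pi}\int_0^{2\pi}\big|G_m(e^{it})\big|^2\,dt .
\end{gather*}
The first part of the next statement applies the Poisson--Jensen ``waterbed'' argument of filtering and control theory \cite{SBG}, in the manner of the Khinchin--Ostrowski theorem.

\begin{proposition}
\label{pr:white}
1) Consider the growing signal and any sequence of weights for which $v_0$ stays bounded. Then for almost every $\xi\in(0,\pi)$ and all but at most two $\varphi\in[0,2\pi)$, the linear term $r_{N-1}'(0)$ for the series \eqref{eq:series} does not tend to zero.

2) In the discretization scheme, the weights of Proposition \ref{pr:diag} with fixed $\xi_0$ satisfy $\max_mv_m\to0$.
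\end{proposition}

\begin{proof}
1) The Poisson measure of the point $b=1/a$ has density at most $(a+1)/(a-1)$ with respect to the normalized measure on the circle. Suppose that $|G_0|\leq\eps$ on a set of Poisson measure $h\in(0,1)$. We have $G_0(b)=1$. The subharmonicity of $\ln|G_0|$ and Jensen's inequality on the complementary set give
\begin{gather*}
0\leq h\ln\eps+\frac{1-h}{2}\,\ln\frac{(a+1)\,v_0}{(a-1)(1-h)}\,,
\end{gather*}
that is,
\begin{gather}
\label{eq:price}
v_0\geq(1-h)\,\frac{a-1}{a+1}\ \eps^{-2h/(1-h)}.
\end{gather}

If $r_{N-1}'(0)\to0$ for three phases, then two of them are not congruent modulo $\pi$, and so $G_0(e^{-i\xi})\to0$. Suppose that this happens on a set of $\xi$ of positive measure. By Egorov's theorem the convergence is uniform on a subset of positive measure. Then \eqref{eq:price} gives $v_0\to\infty$, a contradiction.

2) For $n<N$, the positivity of the coefficients gives $D_n(b)\geq b^nD_n(1)\geq a^{-T}\mathcal{T}_n(\kappa)$. Hence
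\begin{gather*}
|t_n(e^{it})|\leq a^T\,\big|\mathcal{T}_n\big(\kappa\cos(t/2)\big)\big|\big/\mathcal{T}_n(\kappa).
\end{gather*}
The right-hand side is at most $a^T$, and it tends to zero as $n\to\infty$ for $0<t<2\pi$. On the unit circle, $|G_m|\leq|p|+|q|+|pq|$ for every $m$. The assertion follows by dominated convergence.
\end{proof}

\end{document}
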